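# Decision Making Under Interval Probabilities: How Close Can a Ranking Come to Minimax Regret?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yager and Kreinovich proposed to rank alternatives under interval probabilities by their expected benefit with respect to one distribution, $\widetilde p_j=\alpha\cdot p_j^-+(1-\alpha)\cdot p_j^+$. We ask how far this rule can be improved if decisions are judged by their worst-case regret, relative to the smallest possible one. We assume that all interval endpoints are reachable and that not all intervals are degenerate. We allow every ranking, linear or not, that does not depend on which alternatives are available.

No such ranking guarantees a factor better than $\kappa=1/\min(\alpha,1-\alpha)$. The rankings that attain $\kappa$ are exactly the Yager–Kreinovich ranking and its tie-breakings. We then bound, from both sides, the probability with which a random ranking can guarantee a smaller factor $K$. For $n$ situations with intervals $[0,\kappa/n]$ and fixed $1<K<\kappa$, this probability is exponentially small in $n$, so a committee of rankings needs exponentially many members to guarantee the factor $K$. For complete ignorance and fixed $K>1$, the probability is $(1-1/K+o(1))^n$.

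## 1 Introduction to the Problem

**Decision making: the Yager–Kreinovich rule.** Suppose that one of the situations $s_1,\ldots,s_n$ will occur, and that the probability of $s_j$ is only known to lie in an interval $[p_j^-,p_j^+]$. An alternative is described by its vector of benefits $c=(c_1,\ldots,c_n)$. Put $\Sigma^\pm=p_1^\pm+\ldots+p_n^\pm$. Yager and Kreinovich [18] recommend the alternative with the largest value of $\widetilde p\cdot c$, where

$$\widetilde p_j=\alpha\cdot p_j^-+(1-\alpha)\cdot p_j^+,\qquad \alpha=\frac{\Sigma^+-1}{\Sigma^+-\Sigma^-}.\tag{1}$$

They derive this rule from seven requirements, including additivity, symmetry, continuity, and invariance under merging of situations.

**Can a different rule do better?** An axiomatic derivation does not tell us how good the resulting decisions are, and we may hope to gain by giving up some of the axioms. Before listing their requirements, the authors of [18] make one more basic assumption: an alternative is evaluated without looking at its competitors. We keep this assumption and drop all seven requirements.

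**Regret: a natural yardstick.** The regret of a choice is the expected benefit that we lose, in the worst case, by not knowing the true distribution [17]. Regret depends on the competitors, so minimizing it violates the basic assumption [10]. It therefore makes sense to ask within what factor of the smallest regret a fixed ranking can stay.

**What we prove.** We consider intervals with reachable endpoints, not all degenerate.

- For a single ranking, the best factor is exactly $\kappa=1/\min(\alpha,1-\alpha)$, and attaining it forces the formula (1), up to ties (Theorem 1).
- We may also choose a ranking at random, or let several rankings each nominate a candidate. Theorem 2 limits both approaches, for rational factors $K$, in terms of an explicit probability $\pi(K)$ computed from the widths of the intervals.
- A non-linear modification of the rule (1) shows that $\pi(K)$ is the right quantity, up to a constant factor in $K$ and, for integer $K$, a factor polynomial in $n$ in the probability. For complete ignorance, there is no loss in $K$ (Theorem 3).

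Theorems 2 and 3 are the main results. Earlier work is discussed in Section 4.

## 2 Towards a Formalization of the Problem

1. Regret depends on the intervals only through the set $P$ of probability distributions that satisfy $p_j^-\le p_j\le p_j^+$ for all $j$. If no distribution from $P$ reaches some endpoint, we can shorten the corresponding interval without changing $P$. So we may assume that all endpoints are reached.

2. Any numerical score $C(c)$ orders the benefit vectors, and only this order affects the decision. We therefore work directly with orders. They need not be linear, monotonic, or continuous, and they may depend on the intervals in any way.

3. If several alternatives are tied for first place, a guarantee should hold for each of them. Otherwise, the order that ties everything would count as perfect. A fixed way of breaking ties is simply another order.

4. Suppose that each of $k$ orders nominates a candidate, and that for every decision problem at least one of the orders performs well. Then an order picked at random from these $k$ performs well with probability at least $1/k$. Thus, a bound for random orders also covers committees, even those that can always recognize their best nominee.

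## 3 Definitions and the Main Results

**Definition 1.** *Intervals $[p_j^-,p_j^+]\subseteq[0,1]$ are called reachable if, for every $j$, the set $P$ contains a distribution with $p_j=p_j^-$ and a distribution with $p_j=p_j^+$. We denote*

$$\Delta_j=p_j^+-p_j^-,\qquad \sigma=\min(1-\Sigma^-,\,\Sigma^+-1).$$

**Proposition 1** (see [7]). *The intervals are reachable if and only if $\Delta_j\le\sigma$ for all $j$.*

**Proof:** The value $p_j^+$ is reached exactly when $1-p_j^+$ lies between $\Sigma^--p_j^-$ and $\Sigma^+-p_j^+$, that is, when $\Delta_j\le1-\Sigma^-$ and $\Sigma^+\ge1$. Similarly, $p_j^-$ is reached exactly when $\Delta_j\le\Sigma^+-1$ and $\Sigma^-\le1$. The proposition follows.

From now on, *the intervals are reachable and not all degenerate*. Then $\sigma>0$, and

$$\kappa=\frac{\Delta_1+\ldots+\Delta_n}{\sigma}=\frac1{\min(\alpha,1-\alpha)}$$

satisfies $2\le\kappa\le n$.

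**Definition 2.**

- *A menu is a finite non-empty set $A\subset\mathbb R^n$. The regret of $a\in A$ is*
$$R(a)=\max_{p\in P}\ \max_{a'\in A}\ p\cdot(a'-a),$$
*and $R^*=\min_{a\in A}R(a)$. We only consider menus with $R^*>0$; in the remaining ones, some alternative is best for every $p\in P$.*
- *A criterion is a complete and transitive relation $\succeq$ on $\mathbb R^n$, with strict part $\succ$. It selects $a\in A$ if $a\succeq a'$ for all $a'\in A$.*
- *The regret ratio of a criterion is the supremum of $R(a)/R^*$ over all menus and all selected alternatives $a$.*

**Theorem 1.** *Every criterion has regret ratio at least $\kappa$. The ratio equals $\kappa$ if and only if*

$$\widetilde p\cdot b>\widetilde p\cdot a\quad\text{implies}\quad b\succ a.\tag{2}$$

**Definition 3.** *Let $K>1$.*

- *A criterion is $K$-successful on a menu if $R(a)<K\cdot R^*$ for every selected $a$.*
- *A random criterion is a random choice of $\succeq$, made independently of the menu, for which the events $a\succeq b$ are measurable. We denote*
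$$q(K)=\sup_{\text{random criteria}}\ \inf_{\text{menus}}\ \Pr(\text{the criterion is $K$-successful}).$$
- *A set $S\subseteq\{1,\ldots,n\}$ is light if $\sum_{j\in S}\Delta_j<\sigma$, and heavy otherwise. By $\pi(K)$ we denote the probability that $S$ is light when it contains each $j$ independently with probability $1/K$.*

Both $q$ and $\pi$ are non-decreasing. By Theorem 1, $q(K)=1$ for $K>\kappa$.

**Theorem 2.** *Let $K=N/t$, where $N>t\ge1$ are integers. Then*

$$q(K)\le(tn+1)\cdot\pi(K).\tag{3}$$

*If also $K<\kappa$, then*

$$\pi(K)\le\exp\left(-\frac{\nu}{2K}\cdot\Big(1-\frac K\kappa\Big)^2\right),\quad\text{where }\ \nu=\frac{(\sum\Delta_j)^2}{\sum\Delta_j^2}.\tag{4}$$

**Theorem 3.** *(a) For every $K>1$,*

$$q(5K+2)\ge\frac{\pi(K)}{10\ln(2n+1)}.$$

*(b) If $\Delta_j=\sigma$ for all $j$, then $\pi(K)=(1-1/K)^n$, and for $1<K\le n$,*

$$q(K)\ge\frac{K-1}{16\,n\ln(2n+1)}\cdot\pi(K).$$

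**Corollary.** *Let all intervals be equal to $[0,\kappa/n]$, where $2\le\kappa\le n$.*

*(a) If $e^{-n}\le\delta\le1/(n+1)$, then, with absolute constants,*

$$\inf\{K>1: q(K)\ge\delta\}=\Theta\left(\min\left(\kappa,\ \frac n{\ln(1/\delta)}\right)\right).$$

*(b) If $\kappa=n$ (complete ignorance) and $K>1$ is fixed, then $q(K)^{1/n}\to1-1/K$ as $n\to\infty$.*

*Comments.*

- Theorem 1 is a new characterization of the formula (1), in which one optimality condition replaces the seven requirements.
- By (3), a committee that has a $K$-successful member on every menu has at least $1/((tn+1)\cdot\pi(K))$ members.
- Conversely, suppose that all alternatives come from a finite set $V$ known in advance. If $\delta$ is one of the lower bounds in Theorem 3, then $\lfloor 2\ln|V|/\delta\rfloor+1$ members suffice for the corresponding factor.
- The proofs are given in Appendices 1–4.

**Examples:**

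- Let all intervals be $[0,2/n]$. The rule (1) has ratio 2. A committee that always gets below $3/2$ needs at least $e^{n/48}/(2n+1)$ members, and the same kind of bound holds for every fixed factor below 2.
- Under complete ignorance, the rule (1) is the arithmetic mean, and its ratio is $n$. A committee that always gets below 2 needs at least $2^n/(n+1)$ members. By Theorem 3(b), the base 2 cannot be increased for random criteria. That part of the theorem also applies when only lower bounds on the probabilities are known, once the intervals are made reachable.
- Reachability matters. For the intervals $[0,\varepsilon]$ and $[0,1]$, the formula (1) gives $\widetilde p_1=\varepsilon/(1+\varepsilon)$, and the resulting ratio is at least $1+1/\varepsilon$. If we first shorten the second interval to $[1-\varepsilon,1]$, we get $\widetilde p_1=\varepsilon/2$ and ratio 2.

## 4 Relation with other approaches to decision making

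### 4.1 Regret and the Hurwicz criterion

In [18], the coefficient $\alpha$ is interpreted as an analogue of the Hurwicz index of pessimism. Theorem 1 gives it a second meaning: it determines the exact price of evaluating alternatives one at a time. This price is smallest, namely 2, when the midpoints of the intervals add up to 1.

The Hurwicz criterion itself has infinite ratio under complete ignorance with $n\ge3$. The reason is that it ties $(1,1,0,\ldots,0)$ with the dominated vector $(1,0,\ldots,0)$.

### 4.2 Regret and other representative distributions

The distribution (1) has also been studied as the *intersection probability*, with a geometric justification [12]. In [18], it is compared with the maximum entropy distribution and with a Gaussian conditional expectation. By Theorem 1, each of these has a ratio larger than $\kappa$ whenever it differs from $\widetilde p$.

Trying many distributions does not help either. There is a single menu on which no criterion $p\cdot c$ with $p\in P$ is $\kappa$-successful (Appendix 1). So the non-linearity in Theorem 3 is essential.

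### 4.3 What was known about approximating minimax regret?

**Upper bounds.** Optimizing for the midpoint of a box of costs gives a factor of 2 [15], and so does the center of any centrally symmetric uncertainty set [11]. Optimizing for the average of $n$ scenarios gives a factor of $n$ [1]. Our proof that (1) achieves $\kappa$ is this standard argument, combined with Minkowski's measure of symmetry (see [4]). We do not claim the argument as new.

Chassein and Goerigk [9] improve the factor $n$ by any constant, using an objective that involves the optimal values of the given problem. The regret-based shortlists of [16] also depend on the menu. Such methods are outside our class.

**Limitations of menu-independent rules.** The closest earlier result known to us is due to Anderson and Zachary [2]. They show that minimizing a continuous monotonic function of regrets is independent of irrelevant alternatives only if it amounts to using an expected value. They also manipulate regrets by adding artificial alternatives, as we do in Lemma 1. Their result is qualitative and does not single out a distribution. General non-linear scalarizations are studied in [14], for a different task: multiplicative approximation of Pareto sets. We know of no earlier counterpart of Theorems 2 and 3.

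**Sources of the methods.** Bounding an acyclic set by the rank of a matrix is the method of Haemers [13], in the directed form used for Sperner capacity [5, 6] and for index coding [3]. Theorem 2 needs a new matrix, which detects heavy sets. Ordering points by shifted grids at many scales is familiar from computational geometry [8]. Theorem 3 combines this idea with dominance with respect to $P$.

### 4.4 What remains open?

The bound (3) says nothing when $\pi(K)\ge1/(tn+1)$, so it does not settle the case of very small committees or of constant success probability. For example, consider the best worst-case *expected* ratio of a random criterion. For the intervals $[0,\kappa/n]$ with fixed $\kappa$, our results show that it tends to $\kappa$. For complete ignorance, they only place it between $(1-o(1))\cdot n/\ln n$ and $n$. We also do not claim that the factor $5K+2$ in Theorem 3(a) is best possible.

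## References

[1] H. Aissi, C. Bazgan, and D. Vanderpooten, "Min-max and min-max regret versions of combinatorial optimization problems: a survey", *European J. Oper. Res.*, 2009, Vol. 197, pp. 427–438.

[2] E. Anderson and S. Zachary, "Minimax decision rules for planning under uncertainty", arXiv:2203.01420.

[3] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information", *IEEE Trans. Inform. Theory*, 2011, Vol. 57, pp. 1479–1494.

[4] A. Belloni and R. M. Freund, "On the symmetry function of a convex set", *Math. Programming*, 2008, Vol. 111, pp. 57–93.

[5] A. Blokhuis, "On the Sperner capacity of the cyclic triangle", *J. Algebraic Combin.*, 1993, Vol. 2, pp. 123–124.

[6] A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, "The Sperner capacity of linear and nonlinear codes for the cyclic triangle", *J. Algebraic Combin.*, 1993, Vol. 2, pp. 31–48.

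[7] L. M. de Campos, J. F. Huete, and S. Moral, "Probability intervals: a tool for uncertain reasoning", *Int. J. Uncertainty, Fuzziness and Knowledge-Based Systems*, 1994, Vol. 2, pp. 167–196.

[8] T. M. Chan, S. Har-Peled, and M. Jones, "On locality-sensitive orderings and their applications", arXiv:1809.11147.

[9] A. Chassein and M. Goerigk, "On scenario aggregation to approximate robust optimization problems", arXiv:1611.09754.

[10] H. Chernoff, "Rational selection of decision functions", *Econometrica*, 1954, Vol. 22, pp. 422–443.

[11] E. Conde, "On a constant factor approximation for minmax regret problems using a symmetry point scenario", *European J. Oper. Res.*, 2012, Vol. 219, pp. 452–457.

[12] F. Cuzzolin, "The intersection probability: betting with probability intervals", arXiv:2201.01729.

[13] W. Haemers, "On some problems of Lovász concerning the Shannon capacity of a graph", *IEEE Trans. Inform. Theory*, 1979, Vol. 25, pp. 231–232.

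[14] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen, "Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory", arXiv:2305.15173.

[15] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems", *Inform. Process. Lett.*, 2006, Vol. 97, pp. 177–180.

[16] N. Nakharutai, S. Destercke, and M. C. M. Troffaes, "Regret-based budgeted decision rules under severe uncertainty", *Information Sciences*, 2024, Vol. 665, 120361.

[17] L. J. Savage, "The theory of statistical decision", *J. Amer. Statist. Assoc.*, 1951, Vol. 46, pp. 55–67.

[18] R. R. Yager and V. Kreinovich, "Decision making under interval probabilities", *Int. J. Approx. Reasoning*, 1999, Vol. 22, pp. 195–215.

## Appendix 1: Proof of Theorem 1

**1.** We begin with a change of variables that is used in all the proofs. Put $\omega_j=\Delta_j/\sigma$, so that $0\le\omega_j\le1$ and $\sum\omega_j=\kappa$. Let

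$$X=\Big\{x:\ 0\le x_j\le\omega_j,\ \ \sum x_j=1\Big\}.$$

- If $\sigma=1-\Sigma^-$, put $x=(p-p^-)/\sigma$ and $y_j=p^-\cdot c+\sigma c_j$.
- Otherwise, put $x=(p^+-p)/\sigma$ and $y_j=p^+\cdot c-\sigma c_j$.

In both cases, $p\mapsto x$ maps $P$ onto $X$, the point $\widetilde p$ goes to $\widetilde x=\omega/\kappa$, and $p\cdot c=x\cdot y$. The linear map $c\mapsto y$ is invertible. Indeed, $y=0$ forces $c$ to be constant, and constant vectors are mapped to themselves.

We can thus describe alternatives by the vectors $y$, and distributions by the points of $X$. By reachability, each $x_j$ takes both values $0$ and $\omega_j$ on $X$. A set $S$ is light if and only if $\omega(S)=\sum_{j\in S}\omega_j<1$.

Let $e_j$ be the unit vectors, let $\mathbf 1=(1,\ldots,1)$, and put $h(d)=\max_{x\in X}x\cdot d$. The function $h$ is monotonic, subadditive and positively homogeneous, and $h(d+s\mathbf 1)=h(d)+s$. Since $R(a)=\max_{a'\in A}h(a'-a)$, any two members $a,b$ of a menu satisfy

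$$h(a-b)\le R(b),\qquad R(a)\le R(b)+h(b-a).\tag{5}$$

**2.** The next lemma turns comparisons of pairs into menus.

**Lemma 1.** *Let $K>1$, $r>0$, $b\in\mathbb R^n$, and let $D$ be a finite set of vectors $a$ with $h(a-b)\le r$ and $h(b-a)\ge(K-1)r$. Then there is a menu containing $b$ and $D$ in which*

- *$R^*=R(b)=r$;*
- *$R(a)=r+h(b-a)\ge Kr$ for $a\in D$;*
- *every other alternative has regret larger than $Kr$.*

*Proof.* For a large $B$ and each $j$ with $\omega_j>0$, add to $D\cup\{b\}$ the two alternatives

$$b+r\mathbf 1-Be_j\qquad\text{and}\qquad b+r\mathbf 1-B(\omega_j\mathbf 1-e_j).$$

Their expected benefits are $x\cdot b+r-Bx_j$ and $x\cdot b+r-B(\omega_j-x_j)$. So $\max_{a'\in A}x\cdot a'\le x\cdot b+r$ for all $x\in X$.

At least two of the $\omega_j$ are positive, because $\kappa\ge2$. Hence, at each vertex of $X$, some $x_j$ with $\omega_j>0$ equals $0$ or $\omega_j$, and the last inequality becomes an equality.

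A convex function on $X$ attains its maximum at a vertex. Therefore $R(a)=r+h(b-a)$ for every member $a$ of the menu. For the added alternatives, this value is $B\omega_j$, which exceeds $Kr$ when $B$ is large. The lemma is proven.

**3.** Let us show that a criterion satisfying (2) has ratio at most $\kappa$. Let $a$ be selected and let $R(b)=R^*$. By (2), $\omega\cdot(b-a)\le0$.

For $x\in X$, the point $x'=(\omega-x)/(\kappa-1)$ also belongs to $X$, since $\kappa-1\ge1$. Hence

$$x\cdot(b-a)\le(\kappa-1)\,x'\cdot(a-b)\le(\kappa-1)\,h(a-b).$$

By (5), $R(a)\le\kappa R^*$.

**4.** Conversely, let a criterion have ratio at most $\kappa$. Put $d_j=e_j-(\omega_j/\kappa)\mathbf 1$. Then

$$h(-d_j)=\frac{\omega_j}{\kappa},\qquad h(d_j)=(\kappa-1)\cdot\frac{\omega_j}{\kappa},\qquad \widetilde x\cdot d_j=0,\qquad \sum_jd_j=0.$$

We claim that

$$a+sd_j+\varepsilon\mathbf 1\succ a\qquad\text{for all }a,\ j,\ s\ge0,\ \varepsilon>0.\tag{6}$$

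Denote the left-hand side by $b$, and put $r=(s\omega_j+\varepsilon)/\kappa$. Then $h(a-b)\le r$ and $h(b-a)>(\kappa-1)r$. In the menu given by Lemma 1 for $K=\kappa$ and $D=\{a\}$, every alternative except $b$ has regret larger than $\kappa R^*$. So only $b$ can be selected, which proves (6).

Now let $y$ be any vector with $\gamma=\widetilde x\cdot y>0$. Choose $s$ so that all $y_j+s\ge0$. Then

$$y=\sum_{j=1}^n\Big((y_j+s)\,d_j+\frac\gamma n\mathbf 1\Big).$$

Applying (6) $n$ times, we get $a+y\succ a$. This is the condition (2).

**5.** It remains to show that a criterion satisfying (2) has ratio at least $\kappa$. For $\omega_j>0$, put $a_j=-\kappa d_j/\omega_j$, so that $h(a_j)=1$ and $h(-a_j)=\kappa-1$.

Take $b=0$ and $a=a_j+\varepsilon\mathbf 1$ with $0<\varepsilon<1$. By (2), $a\succ b$. Apply Lemma 1 with $r=1+\varepsilon$, $K=\kappa/(1+\varepsilon)$, and $D=\{a\}$. Since $b$ is not selected, the ratio is at least $\kappa/(1+\varepsilon)$, and we let $\varepsilon\to0$.

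By steps 3–5, every criterion with ratio at most $\kappa$ satisfies (2), and every criterion satisfying (2) has ratio exactly $\kappa$. The theorem is proven.

**6.** Lemma 1 also yields the three side claims made in the text.

- For Section 4.2, take $b=0$, $r=1$, $K=\kappa$, and $D=\{a_j:\omega_j>0\}$. Each $x\in X$ has $x_j\le\omega_j/\kappa$ for some $j$ with $\omega_j>0$. Then $x\cdot a_j\ge0$, so $b$ is not the only selected alternative.
- For Section 4.1, take the two tied vectors as $b$ and $a$. Then $h(a-b)=0$ and $h(b-a)=1$, so $r$ can be arbitrarily small.
- For the last example of Section 3, choose $a-b$ with expected benefit $(p_1-\widetilde p_1)/(\varepsilon-\widetilde p_1)$. Then $a$ and $b$ are tied, $h(a-b)=1$, and $h(b-a)=1/\varepsilon$.

## Appendix 2: Proof of Theorem 2

**1.** We construct one menu for each point of the grid $Y=\{0,1,\ldots,N-1\}^n$. For $b\in Y$, let $D_b$ be the set of all $a\in Y$ such that

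- $a_j-b_j\le t$ for all $j$, and
- the set $\{j:\ b_j-a_j\ge N-t\}$ is heavy.

For $a\in D_b$, we have $h(a-b)\le t$. Every heavy set contains the support of some $x\in X$, so $h(b-a)\ge N-t=(K-1)t$. Let $A_b$ be the menu given by Lemma 1 for $r=t$ and $D=D_b$.

Fix a criterion, and let $G$ be the set of all $b\in Y$ for which it is $K$-successful on $A_b$. In $A_b$, only $b$ has regret below $KR^*$. Hence

$$b\in G\ \text{ and }\ a\in D_b\quad\text{imply}\quad b\succ a.\tag{7}$$

We will show that $|G|\le(tn+1)\cdot\pi(K)\cdot N^n$.

**2.** Let $Z$ be the $N\times N$ cyclic shift matrix, with $Z[i,i']=1$ when $i'\equiv i+1\pmod N$. Let $\zeta$ be a primitive complex $N$-th root of unity, and put

$$Q=(I-\zeta Z)(I-\zeta^2Z)\cdots(I-\zeta^tZ).$$

The eigenvalues of $Z$ are the $N$ distinct $N$-th roots of unity, so $\operatorname{rank}Q=N-t$.

The matrix $Q$ is a polynomial in $Z$ of degree $t<N$ with constant term 1. Therefore $Q[i,i]=1$, and

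$$Q[i,i']\ne0\quad\text{implies}\quad 0\le i'-i\le t\ \ \text{ or }\ \ i-i'\ge N-t.\tag{8}$$

Let $E$ be the strictly lower triangular part of $Q$. By (8), its non-zero rows have $i\ge N-t$, so $\operatorname{rank}E\le t$.

**3.** Define a matrix with rows and columns indexed by $Y$:

$$M=\sum_{U\text{ light}}(-1)^{|U|}\ M_1^U\otimes\cdots\otimes M_n^U,\qquad M_j^U=\begin{cases}E,&j\in U,\\ Q,&j\notin U.\end{cases}$$

Rank is multiplicative for tensor products and subadditive for sums. Hence

$$\operatorname{rank}M\le\sum_{U\text{ light}}t^{|U|}(N-t)^{n-|U|}=N^n\cdot\pi(K).\tag{9}$$

**4.** Let us compute the entries of $M$. For $b,a\in Y$, put $T=\{j:\ a_j<b_j\}$. The entry $E[b_j,a_j]$ equals $Q[b_j,a_j]$ for $j\in T$, and is $0$ otherwise. So

$$M[b,a]=\Bigg(\sum_{U\subseteq T,\ U\text{ light}}(-1)^{|U|}\Bigg)\cdot\prod_{j=1}^nQ[b_j,a_j].$$

In particular, $M[b,b]=1$. If $T$ is light and non-empty, then all its subsets are light, and the sum in parentheses is 0.

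Together with (8), this leaves two possibilities when $a\ne b$ and $M[b,a]\ne0$:

- $T$ is heavy, and then $a\in D_b$;
- $T$ is empty, and then $1\le\sum_j(a_j-b_j)\le tn$.

**5.** Split $G$ into $tn+1$ classes according to the remainder of $\sum_jb_j$ modulo $tn+1$. Within one class, the second possibility cannot occur. By (7), for distinct $a,b$ in the same class, $M[b,a]\ne0$ implies $b\succ a$.

List the class in decreasing order of preference, with ties in any order. The corresponding principal submatrix of $M$ is then triangular, with ones on the diagonal. So the class has at most $\operatorname{rank}M$ elements, and (9) gives the bound announced in step 1.

**6.** The menus $A_b$ do not depend on the criterion. So, for a random criterion, the average over $b\in Y$ of the probability of success on $A_b$ is at most $(tn+1)\cdot\pi(K)$. For at least one $b$, the probability does not exceed this average. This proves (3).

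**7.** To prove (4), we use the usual Chernoff argument. For the random set $S$, the variable $\omega(S)$ has mean $\mu=\kappa/K>1$. Put $v=\sum\omega_j^2/K$. For $u\ge0$ we have $e^{-u}\le1-u+u^2/2$. So, for $s\ge0$,

$$\Pr(\omega(S)<1)\le e^s\cdot\mathbb E\,e^{-s\,\omega(S)}\le\exp\big(-s(\mu-1)+s^2v/2\big).$$

Taking $s=(\mu-1)/v$ and using $\nu=\kappa^2/\sum\omega_j^2$, we obtain (4). The theorem is proven.

## Appendix 3: Proof of Theorem 3

**1.** Our building block applies the score $\omega\cdot z$, which is proportional to the Yager–Kreinovich score, to the best integer vector dominated by $y$:

$$F(y)=\max\big\{\lfloor\omega\cdot z\rfloor:\ z\in\mathbb Z^n,\ h(z-y)\le0\big\}.$$

The coordinatewise integer part $z=\lfloor y\rfloor$ is admissible. Every admissible $z$ has $\omega\cdot z\le\omega\cdot y$, because $\omega/\kappa\in X$. So the maximum exists. Each set $\{F\ge k\}$ is a countable union of closed sets, so $F$ is measurable.

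Directly from the definition,

$$h(a-b)\le\theta\quad\text{implies}\quad F(a)\le F(b+\theta\mathbf 1).\tag{10}$$

In particular, $F$ is non-decreasing in the direction $\mathbf 1$. Replacing $z$ by $z+\mathbf 1$ shows that $F(y+\mathbf 1)\le F(y)+\lceil\kappa\rceil\le F(y)+n$.

Let $\tau$ be uniformly distributed on $[0,1)$, and let $\theta>0$. Since $F$ takes integer values,

$$\Pr\big(F(y+(\tau+\theta)\mathbf 1)\ne F(y+\tau\mathbf 1)\big)\le\int_0^1\big(F(y+(s+\theta)\mathbf 1)-F(y+s\mathbf 1)\big)\,ds$$

$$=\int_0^\theta\big(F(y+(s+1)\mathbf 1)-F(y+s\mathbf 1)\big)\,ds\le n\theta.\tag{11}$$

**2.** The score $F$ works well when few coordinates of the best alternative lie just below an integer.

**Lemma 2.** *Let $0<\theta<1$, and let the set $S=\{j:\lfloor b_j+\theta\rfloor>\lfloor b_j\rfloor\}$ be light. If $h(a-b)\le\theta$ and $F(a)\ge F(b)$, then $h(b-a)<4+\theta$.*

*Proof.* Let $z$ attain the maximum in the definition of $F(a)$. Put $d=z-b$ and $g=z-\lfloor b\rfloor$. Then $h(d)\le\theta$ and $g_j<d_j+1$. Also $\omega\cdot g>-1$, because $\lfloor\omega\cdot z\rfloor\ge F(b)\ge\lfloor\omega\cdot\lfloor b\rfloor\rfloor$.

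Lay out segments of lengths $\omega_j$ along $[0,\kappa]$, in decreasing order of $d_j$. Let $x_j$ and $x_j'$ be the lengths of the parts of the $j$-th segment that lie in $[0,1]$ and in $[\kappa-1,\kappa]$, respectively. Then $x,x'\in X$, and

$$x\cdot d=h(d),\qquad x'\cdot d=-h(-d).$$

Since $\kappa\ge2$, the vector $v=\omega-x-x'$ is non-negative.

If $v_j>0$, then the $j$-th segment extends beyond $[0,1]$, so $d_j\le x\cdot d\le\theta$. As $z_j$ is an integer, this gives $z_j\le\lfloor b_j+\theta\rfloor$. Thus $g_j\le1$ if $j\in S$, and $g_j\le0$ otherwise. Hence $v\cdot g\le\omega(S)<1$, and

$$-1<\omega\cdot g=x\cdot g+x'\cdot g+v\cdot g<(\theta+1)+(1-h(-d))+1.$$

So $h(b-z)<4+\theta$. Finally, $h(b-a)\le h(b-z)+h(z-a)<4+\theta$. The lemma is proven.

**3.** We do not know $R^*$ in advance, so we use all scales at once. Put $\lambda=2n+1$. Choose independently and uniformly $u\in[0,1)$ and, for each $i\in\mathbb Z$, $\tau_i\in[0,1)$ and $\eta_i\in[0,1)^n$. Define

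$$L_i=\lambda^{i+u},\qquad F_i(y)=F\big(y/L_i+\eta_i+\tau_i\mathbf 1\big).$$

By (11), for all $y$ and all $r>0$,

$$\Pr\big(F_i(y+r\mathbf 1)\ne F_i(y)\ \big|\ u\big)\le nr/L_i.\tag{12}$$

By the Borel–Cantelli lemma, with probability 1, for every positive integer $m$ we have $F_i(m\mathbf 1)=F_i(-m\mathbf 1)$ for all large $i$. By (10), any two vectors then have equal values of $F_i$ for all large $i$.

We put $a\succ b$ if $F_i(a)>F_i(b)$ for the largest $i$ at which these values differ. If they never differ, $a$ and $b$ are tied. This lexicographic order is our random criterion. On the exceptional event of probability 0, we use any fixed criterion.

**4.** Fix a menu and an alternative $b$ in it with $R(b)=R^*=r$. Let $1<K_1<K_2\le2K_1$. With probability $\ln(K_2/K_1)/\ln\lambda$, some scale $L=L_{i_0}$ lies in $[K_1r,K_2r]$. Condition on such a value of $u$, put $\theta=r/L<1$, and consider two events.

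- *$F_i(b+r\mathbf 1)=F_i(b)$ for all $i>i_0$.* By (12), this fails with probability at most $\sum_{m\ge1}n\lambda^{-m}=1/2$.
- *For the vector $b/L+\eta_{i_0}+\tau_{i_0}\mathbf 1$, the set $S$ of Lemma 2 is light.* This set contains each $j$ independently with probability $\theta\le1/K_1$. So the event has probability at least $\pi(K_1)$.

Given $u$, the two events are independent. Thus a suitable scale exists and both events occur with probability at least

$$\frac{\pi(K_1)\cdot\ln(K_2/K_1)}{2\ln(2n+1)}.\tag{13}$$

Suppose that this happens, and let $a$ be a selected alternative. By (5), $h(a-b)\le r$. By (10) and the first event, $F_i(a)\le F_i(b)$ for all $i>i_0$. Since $a\succeq b$, all these inequalities are equalities, and

$$F_{i_0}(a)\ge F_{i_0}(b).\tag{14}$$

**5.** To prove (a), take $K_1=K$ and $K_2=5K/4$. By (14) and Lemma 2, applied to the rescaled and shifted vectors, $h(b-a)<(4+\theta)L=4L+r$. By (5),

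$$R(a)<4L+2r\le(5K+2)\,r.$$

Since $\ln(5/4)>1/5$, the bound (13) gives (a).

**6.** In case (b), all $\omega_j$ equal 1. Then $h(d)=\max_jd_j$ and $F(y)=\sum_j\lfloor y_j\rfloor$. Only the empty set is light, so $\pi(K)=(1-1/K)^n$.

Work in the rescaled and shifted coordinates of the scale $L$. Every member $a'$ of the menu has $a'_j\le b_j+\theta$. Since $S$ is empty, $\lfloor a'_j\rfloor\le\lfloor b_j\rfloor$ for all $j$. By (14), a selected alternative $a$ must have $\lfloor a_j\rfloor=\lfloor b_j\rfloor$ for all $j$. So $a'_j-a_j<1$ for all $a'$ and $j$. In the original units, this means that $R(a)<L\le K_2r$.

Take $K_2=K$ and $K_1=nK/(n+K-1)$. For $1<K\le n$, these values satisfy the conditions of step 4. We have $1-1/K_1=(1-1/n)(1-1/K)$, so $\pi(K_1)\ge\pi(K)/4$. Also,

$$\ln\frac{K_2}{K_1}=\ln\Big(1+\frac{K-1}n\Big)\ge\frac{K-1}{2n}.$$

Substituting into (13), we get (b). The theorem is proven.

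**7.** Finally, we justify the comment about committees. The event that guarantees success in step 4 depends on the menu only through the pair $(b,r)$, and $r=h(a'-b)$ for some member $a'$ of the menu. For menus contained in $V$, there are at most $|V|^2$ such pairs.

If the event has probability at least $\delta$, then $k$ independent copies of our criterion all miss it for some pair with probability at most $|V|^2e^{-\delta k}$. For $k>2\ln|V|/\delta$, this is less than 1, so a suitable committee exists.

## Appendix 4: Proof of the Corollary

The intervals $[0,\kappa/n]$ are reachable, with $\sigma=1$ and $\nu=n$.

**1.** Let $K^*$ be the infimum in (a), and put $m=\ln(1/\delta)$, so that $\ln(n+1)\le m\le n$. Let $\mu=\min(\kappa/2,\ n/(16m))$. For every integer $K$ with $2\le K<\mu$, Theorem 2 gives

$$q(K)\le(n+1)\cdot e^{-n/(8K)}<e^{m}\cdot e^{-2m}=\delta.$$

Hence $K^*\ge\max(1,\mu-1)\ge\mu/2\ge\min(\kappa,n/m)/32$.

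**2.** By Theorem 1, $K^*\le\kappa$. Now take $K=4n/m\ge4$. The empty set is light, so $\pi(K)\ge(1-1/K)^n\ge e^{-m/2}$.

For $n\ge10^4$, we have $e^{m/2}\ge\sqrt{n+1}\ge10\ln(2n+1)$. Theorem 3(a) then gives $q(5K+2)\ge\delta$, so $K^*\le22n/m$. For $n<10^4$, we have $K^*\le\kappa<10^4$, while $\min(\kappa,n/m)\ge1$. This proves (a).

**3.** For complete ignorance, Theorem 3(b) gives $\liminf q(K)^{1/n}\ge1-1/K$. For every rational $K'\ge K$, monotonicity of $q$ and (3) give $\limsup q(K)^{1/n}\le1-1/K'$. Letting $K'\to K$, we obtain (b). The corollary is proven.
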